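# On the Implicit Function Theorem in Optimal Control with Arbitrary Compact Control Sets and Mixed Final Point Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study autonomous control systems with final-point equality and inequality constraints, whose control set $U\subset\mathbb R^m$ is any compact set with at least two points. The data are $C^1$ in the state; the dynamics and its state derivative are Lipschitz in the control. We prove that the implicit function theorem holds on the metric space $L^1([0,1],U)$ as a topological change of coordinates. Near a control without abnormal multipliers, the perturbed admissible sets are the slices of a product with $\ell^2$, and the homeomorphism from the reference slice moves controls by at most a constant times the perturbation. For right-hand side perturbations, the absence of abnormal multipliers is also necessary for this. If no admissible relaxed control is abnormal, the result is global. In that case relaxation can be realized by a homeomorphism that keeps the constraints exactly and changes trajectories arbitrarily little.**

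## I. INTRODUCTION

The subject of this paper is the set of admissible controls of the Mayer problem

$$\text{Minimize}\quad\varphi(x(1))\tag{1}$$

$$g_i(x(1))\le0,\quad i=1,\dots,r\tag{2}$$

$$h_j(x(1))=0,\quad j=1,\dots,k\tag{3}$$

$$\dot x(t)=f(x(t),u(t)),\quad x(0)=x_0,\quad u(t)\in U\ \text{ a.e.}\tag{4}$$

Here $U\subset\mathbb R^m$ is *any compact set with at least two points*. The data satisfy (H1)–(H3) of Section II, as do all $C^2$ data with $f$ of linear growth in $x$.

Put $G(u)=h(x_u(1))$. For unconstrained controls, the classical implicit function theorem has two conclusions near a regular zero $\bar u$ of $G$. The first is a correction $u\mapsto\tilde u$ with

$$G(\tilde u)=0,\qquad\|\tilde u-u\|\le c\,|G(u)|.\tag{5}$$

The second is that $u\mapsto(G(u),\tilde u)$ is a change of coordinates, so that the level sets of $G$ are locally copies of one manifold.

Frankowska [9] identified the lack of this theorem as the main obstacle in treating equality constraints for a general $U$. She recovered (5) in $L^1$ under the qualification

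$$0\in\operatorname{Int}h'(\bar x(1))(R^L(1)),\tag{6}$$

where $R^L(1)$ is the reachable set at time 1 of $\dot y\in f_x(\bar x,\bar u)y+f(\bar x,U)-f(\bar x,\bar u)$, $y(0)=0$; see also [10]. The usual variations cannot give the second conclusion. A needle variation erases part of the control, so it is not invertible. If $U$ is finite and $\bar u$ is constant, there is neither a tangent direction nor a switching time to move.

We show that the second conclusion nevertheless holds.

- Condition (6) is equivalent to the existence of a correction (5) for which $u\mapsto(G(u),\tilde u)$ is a homeomorphism onto the product of a ball and a copy of $\ell^2$. Theorem 1 also covers inequalities and perturbations of the dynamics.
- If no admissible relaxed control is abnormal, the entire admissible sets form a locally trivial bundle of Hilbert manifolds (Theorem 2).
- Under the same hypothesis, over a compact set of parameters, $U$ may be replaced by any compact subset with at least two points and the same convexified velocities. The replacement is made by a homeomorphism of the admissible sets that almost preserves trajectories (Theorem 3).

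In finite dimensions, the topological stability of compact feasible sets was characterized in [12]. Continuous, but not bijective, versions of the Lyapunov and relaxation theorems are given in [15] and [11], and exact bang-bang theorems under a concavity condition in [7]. For control-affine, bracket-generating systems with unconstrained controls, the end-point map has the homotopy lifting property [8], [5]. Those results allow abnormal controls, but give homotopy equivalences rather than homeomorphisms. We know of no earlier local triviality theorem for a general control set.

Our tools come from selection theory [6], [13] and infinite-dimensional topology [1], [16]. The shrinking argument follows the strategy of Toruńczyk [17], as corrected in [4]; a fibred theory for Hilbert cube manifolds is developed in [18]. We prove the parametric statements that we need.

Section II fixes the notation and Section III states the results. Section IV shows that regular admissible controls absorb a factor $\ell^2$, and Section V derives the results from this.

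## II. PRELIMINARIES

Let $L=L^1([0,1],\mathbb R^m)$ and let $\mathcal U\subset L$ be the set of $U$-valued controls. We write $B(u,R)$ for open balls in $\mathcal U$ and $\mathrm d_A$ for the distance to a set $A$.

The data depend on a parameter $\pi$ in a complete separable metric space $P$, and $P\times\mathcal U$ carries the maximum metric. A map is *over $P$* if it preserves the coordinate $\pi$, and likewise for other base spaces. Put $\psi=(g,h)$ and $K=\mathbb R_-^r\times\{0\}\subset\mathbb R^{r+k}$. Throughout we assume:

**(H1)** $|f(x,u,\pi)|\le\gamma(1+|x|)$ for some $\gamma>0$.

**(H2)** $f$ and $\psi$ are differentiable in $x$, and $f,f_x,\psi,\psi_x$ are continuous.

**(H3)** $f_x$ and $\psi_x$ are bounded, and $f$ and $f_x$ are Lipschitz in $u$, uniformly for $\pi\in P$ and $x$ in any bounded set.

The *right-hand side family* of (2)–(4) is given by $P=\mathbb R^{r+k}$ and $\psi(x,b)=\psi(x)-b$, with $f$ fixed.

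A *relaxed control* is a probability measure $\mu=dt\otimes\mu_t$ on $[0,1]\times U$. With the Kantorovich metric these form a compact convex set $\mathcal V$ whose balls are convex. We identify $u\in\mathcal U$ with $\mu_u=dt\otimes\delta_{u(t)}$. This inclusion is 1-Lipschitz and has dense image. For bounded Carathéodory functions $a$, the integral $\mu[a]=\int a\,d\mu$ is continuous in $\mu$; see [19].

Let $x=x_{\pi,\mu}$ be the relaxed trajectory, and let $\Gamma$ solve $\dot\Gamma=-\Gamma\int f_x(x(t),v,\pi)\,d\mu_t(v)$, $\Gamma(1)=I$. Define

$$F_\pi(\mu)=\psi(x(1),\pi),\qquad a_{\pi,\mu}(t,v)=\psi_x(x(1),\pi)\,\Gamma(t)\,f(x(t),v,\pi).$$

All these objects depend continuously on $(\pi,\mu)$ in the supremum norm. Since $\mathcal V$ is compact, so do the maps $F_\pi$ on $\pi$. The variational equation gives

$$F_\pi(\nu)-F_\pi(\mu)=\int_0^1(\nu-\mu)[a_{\pi,\mu+s(\nu-\mu)}]\,ds.\tag{7}$$

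We call $\mu$ *admissible* if $F_\pi(\mu)\in K$, and set

$$\mathcal A_\pi=\{u\in\mathcal U:F_\pi(u)\in K\},\qquad\mathcal A=\{(\pi,u):u\in\mathcal A_\pi\}.$$

An admissible $\mu$ is *abnormal* if some $0\ne\lambda\in\mathbb R_+^r\times\mathbb R^k$ satisfies

$$\langle\lambda,F_\pi(\mu)\rangle=0,\qquad\langle\lambda,(\nu-\mu)[a_{\pi,\mu}]\rangle\ge0\quad\forall\,\nu\in\mathcal V.\tag{8}$$

This is the Pontryagin principle with zero cost multiplier. Otherwise $\mu$ is *regular*. By the separation theorem, regularity means

$$0\in\operatorname{Int}(Q_{\pi,\mu}-K),\qquad Q_{\pi,\mu}=\{F_\pi(\mu)+(\nu-\mu)[a_{\pi,\mu}]:\nu\in\mathcal V\}.$$

For an ordinary control and $r=0$ this is (6), by Aumann's theorem.

Let $u_1,\dots,u_l\in L$, let $\theta_j\ge0$ have sum 1, and let $N\ge1$ be real. The *mixture* $m_N$ equals $u_j(t)$ when the fractional part of $Nt$ lies in $[\sum_{i<j}\theta_i,\sum_{i\le j}\theta_i)$. It is continuous in $(N,\theta)$, and its continuity in $\theta$ is uniform in $N$. As $N\to\infty$,

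$$\|m_N-w\|_1\to\sum\theta_j\|u_j-w\|_1\quad\forall\,w\in L,$$

and $m_N\to\sum\theta_j\mu_{u_j}$ in $\mathcal V$ if all $u_j\in\mathcal U$. The *spread* of the mixture is $\varsigma=\sum_{i,j}\theta_i\theta_j\|u_i-u_j\|_1$.

A function $\chi$ is *$\kappa$-convex on $B$* if

$$\limsup_{N\to\infty}\chi(m_N)\le\sum\theta_j\chi(u_j)+\kappa\varsigma$$

for all mixtures of points of $B$. The function $\|\cdot-w\|_1$ is $0$-convex, and $\kappa$-Lipschitz functions are $\kappa$-convex. The constants add under sums and are preserved under maxima. A set $A$ is *$\kappa$-convex in $B$* if $\mathrm d_A$ is $\kappa$-convex on $A\cap B$. We omit $B$ when $B=L$.

By (H3), $f(x,\cdot,\pi)-f(x',\cdot,\pi)$ has Lipschitz constant $O(|x-x'|)$. Hence, given $\eta>0$, each $(\bar\pi,\bar\mu)$ has an open neighborhood $P_0\times V_0$, with $V_0$ convex, such that

$$a_{\pi,\mu}-a_{\pi,\mu'}\ \text{ is $\eta$-Lipschitz in }v\quad\text{for }\pi\in P_0,\ \mu,\mu'\in V_0.\tag{9}$$

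Apply (7) to $\mu=\sum\theta_j\mu_{u_j}$ and $\nu=\mu_{u_j}$, and average over $j$. Since $\sum\theta_j(\mu_{u_j}-\mu)[a_{\pi,\mu}]=0$, we get

$$\Big|F_\pi\Big(\sum\theta_j\mu_{u_j}\Big)-\sum\theta_jF_\pi(u_j)\Big|\le\eta\varsigma\qquad(u_j\in\mathcal U\cap V_0).\tag{10}$$

The same argument gives (10) for $\mu\mapsto x_{\pi,\mu}(t)$, uniformly in $t$.

We regard $\ell^2$ as a complex Hilbert space, so that its unitary group is path connected. The following classical results will be used.

**(T1)** Every infinite-dimensional separable Fréchet space is homeomorphic to $\ell^2$ (Anderson and Kadec; see [3]).

**(T2)** $\mathcal U$ is homeomorphic to $\ell^2$ [2].

**(T3)** Deleting a point from an $\ell^2$-manifold does not change its topological type. Every contractible $\ell^2$-manifold is homeomorphic to $\ell^2$, and so is the unit sphere of $\ell^2$ (Klee and Henderson; see [3]).

## III. MAIN RESULTS

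Fix $\bar\pi\in P$ and measure perturbations by $\Delta(\pi)=\sup_{u\in\mathcal U}|F_\pi(u)-F_{\bar\pi}(u)|$.

*Theorem 1:* Assume (H1)–(H3) and let $\bar u\in\mathcal A_{\bar\pi}$ be regular. Then there exist $c>0$, a neighborhood $P_0$ of $\bar\pi$, an open neighborhood $S$ of $\bar u$ in $\mathcal A_{\bar\pi}$ homeomorphic to $\ell^2$, and a homeomorphism

$$(\pi,u)\mapsto(\pi,\Phi_\pi(u))$$

of $P_0\times S$ onto an open neighborhood of $(\bar\pi,\bar u)$ in $\mathcal A$, such that

$$\|\Phi_\pi(u)-u\|_1\le c\,\Delta(\pi).\tag{11}$$

Conversely, if this conclusion holds for the right-hand side family at $\bar\pi=0$, then $\bar u$ is regular.

*Remark 1:* (a) For $r=0$ and the right-hand side family, $\mathcal A$ is the graph of $G$ and $\Delta(b)=|b|$. Then $\tilde u=\Phi_{G(u)}^{-1}(u)$ satisfies (5), and $u\mapsto(G(u),\tilde u)$ is a chart of $\mathcal U$ at $\bar u$.

(b) The regular controls in $\mathcal A_{\bar\pi}$ form an $\ell^2$-manifold without boundary, even where inequalities are active.

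(c) Estimate (11) bounds the displacement. We do not assert that $\Phi_\pi$ is Lipschitz in $u$.

*Theorem 2:* Assume (H1)–(H3) and that every relaxed control admissible at $\bar\pi$ is regular. Then, for some neighborhood $P_0$ of $\bar\pi$, there is a homeomorphism $(\pi,u)\mapsto(\pi,\Phi_\pi(u))$ of $P_0\times\mathcal A_{\bar\pi}$ onto $\{(\pi,u)\in\mathcal A:\pi\in P_0\}$ satisfying (11). Conversely, if this holds for the right-hand side family at $\bar\pi=0$, then every relaxed control admissible at $0$ is regular.

Treating the cost as one more constraint yields a normal form for (1)–(4) that needs no second derivatives.

*Proposition 1:* Assume (H1)–(H3), with no parameter, and let $\varphi\in C^1$. Suppose that the relaxed problem has a unique minimizer, that it is a regular ordinary control, and that its cost is $b_0$. Let $b_1>b_0$, and suppose that for every $b\in(b_0,b_1)$ the system (2)–(4) with the added constraint $\varphi(x(1))=b$ has no abnormal relaxed control. Then there is a homeomorphism $u\mapsto z$ of the set of admissible controls of cost less than $b_1$ onto an open ball of $\ell^2$ such that

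$$\varphi(x_u(1))=b_0+\|z\|^2.$$

*Theorem 3:* Assume (H1)–(H3), that $P$ is compact, and that for every $\pi$ all admissible relaxed controls are regular. Let $U_0\subset U$ be a compact set with at least two points such that

$$co\,f(x,U_0,\pi)=co\,f(x,U,\pi)\quad\forall\,x,\pi.$$

Then for every $\eta>0$ there is a homeomorphism $(\pi,u)\mapsto(\pi,v)$ of $\mathcal A$ onto $\{(\pi,v)\in\mathcal A:v(t)\in U_0\text{ a.e.}\}$ with $\|x_{\pi,v}-x_{\pi,u}\|_\infty\le\eta$.

*Example 1:* Let $f$ be affine in $u$, $U=[-1,1]^m$ and $U_0=\{-1,1\}^m$. Consider the constraint $x(1)=\pi$, where $\pi$ ranges over a compact set $P$ reached by no abnormal control. By Theorem 3, the controls steering $x_0$ into $P$ are in bicontinuous one-to-one correspondence with the bang-bang controls that do so. Corresponding controls have the same end point and $\eta$-close trajectories.

*Example 2:* Let $f(x,u)=Ax+Bu$, and let $D$ be the interior of the reachable set at time 1. All relaxed controls with $x(1)=b\in D$ are regular for this constraint. By linearity and Lemma 1 below, $\mathcal A_b$ is $0$-convex. Lemma 3 and Theorem 4 then show that it is homeomorphic to $\ell^2$. A locally trivial bundle over the convex set $D$ is trivial. So, over $D$, the end-point map is topologically the projection $D\times\ell^2\to D$, whatever $U$ is.

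*Example 3:* Let $U=\{-1,1\}$, $\dot x_1=u$, $\dot x_2=x_1^2$, $x(0)=0$ and $x_2(1)=b$. Then $\mathcal A_0$ is empty, while $\mathcal A_b\neq\emptyset$ for arbitrarily small $b>0$. Thus relaxed controls cannot be replaced by ordinary ones in the hypothesis of Theorem 2.

## IV. A PRODUCT THEOREM

Nearby admissible sets are comparatively easy to identify after multiplication by $\ell^2$. The next theorem removes that factor without disturbing the constraints.

*Theorem 4:* Assume (H1)–(H3). Let $X$ be an open subset of $\mathcal A$ consisting of regular pairs, and let $\eta:X\to(0,\infty)$ be continuous. Then there is a homeomorphism $(\pi,u,z)\mapsto(\pi,v)$ of $X\times\ell^2$ onto $X$ with $\|v-u\|_1\le\eta(\pi,u)$.

We need six lemmas. Part (b) of the first is a parametric form of [9, Theorem 4], in the spirit of [14].

*Lemma 1:* Let $\bar\mu\in\mathcal V$ be regular at $\bar\pi$ and let $\kappa>0$. There are $c>0$ and an open neighborhood $P_0\times V_0$ of $(\bar\pi,\bar\mu)$ such that, for $\pi\in P_0$ and $B=\mathcal U\cap V_0$:

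(a) every control in $\mathcal A_\pi\cap B$ is regular;

(b) $\mathrm d_{\mathcal A_\pi}(u)\le c\,\mathrm d_K(F_\pi(u))$ for all $u\in B$;

(c) the components of $F_\pi$ are $\kappa$-convex on $B$, and $\mathcal A_\pi$ is $\kappa$-convex in $B$.

*Proof.* The compact convex set $Q_{\pi,\mu}$ depends continuously on $(\pi,\mu)$. Hence, near $(\bar\pi,\bar\mu)$, the set $Q_{\pi,\mu}-K$ contains a closed ball about $0$ of fixed radius $\varrho>0$. This gives (a).

Write $F_\pi(u)=y+e$ with $y\in K$ and $|e|=\delta=\mathrm d_K(F_\pi(u))>0$. Choose $\nu\in\mathcal V$ and $y'\in K$ such that

$$F_\pi(u)+(\nu-\mu_u)[a_{\pi,u}]=y'-\varrho e/\delta .$$

For $s=\delta/(\varrho+\delta)$ we obtain

$$F_\pi(u)+s(\nu-\mu_u)[a_{\pi,u}]=(1-s)y+sy'\in K.$$

By (7), in a small enough neighborhood, $\mathrm d_K(F_\pi((1-s)\mu_u+s\nu))\le\delta/4$. Approximating this relaxed control by ordinary ones gives $u_1\in\mathcal U$ with

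$$\mathrm d_K(F_\pi(u_1))\le\delta/2,\qquad\|u_1-u\|_1\le\delta\operatorname{diam}U/\varrho.$$

If we start in a still smaller neighborhood, this step can be repeated indefinitely. This proves (b) with $c=2\operatorname{diam}U/\varrho$. Finally, (c) follows from (b), the convexity of $K$, and (10) with $\eta=\kappa/(1+c)$. ∎

An open set $P_0\times B\subset P\times\mathcal U$ on which (a)–(c) hold for some $c$ will be called a *$\kappa$-box*.

*Lemma 2:* Let $0<\sigma\le1$ and $\kappa=\sigma/1000$. Let $T$ be a metric space, and let $\pi_\tau\in P$, $u_\tau\in\mathcal U$, $\varepsilon_\tau>0$ and $\chi_\tau:\mathcal U\to\mathbb R$ depend continuously on $\tau\in T$, the last in the supremum norm. Suppose that for each $\tau$:

(i) $\chi_\tau$ is 2-Lipschitz and $\{\chi_\tau\le\varepsilon_\tau\}\subset B(u_\tau,3\varepsilon_\tau)$;

(ii) $\{\pi_\tau\}\times B(u_\tau,4\varepsilon_\tau)$ lies in a $\kappa$-box, and $\chi_\tau$ is $4\kappa$-convex on this ball;

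(iii) $\chi_\tau(v_0)\le-\sigma\varepsilon_\tau$ for some $v_0\in\mathcal A_{\pi_\tau}$.

Then the sets $Y_\tau=\{v\in\mathcal A_{\pi_\tau}:\chi_\tau(v)\le0\}$ are nonempty, closed, $\frac1{10}$-convex, and continuous in $\tau$ for the Hausdorff distance.

*Proof.* Drop the index $\tau$. Let $v\in\mathcal A_\pi$ with $0<\delta=\chi(v)\le\varepsilon$. Mix $v$ with $v_0$, giving $v_0$ the weight $s=\delta/(\delta+\sigma\varepsilon)$. The weighted mean of the two values of $\chi$ is nonpositive, $s\|v-v_0\|_1\le6\delta/\sigma$, and $\varsigma\le12\delta/\sigma$.

By (ii), there is $v'\in\mathcal A_\pi$ within $\kappa\varsigma+o(1)$ of $m_N$. For large $N$,

$$\chi(v')\le6\kappa\varsigma+o(1)<\delta/2,\qquad\|v'-v\|_1<7\delta/\sigma.$$

Iteration gives

$$\mathrm d_Y(v)\le14\,\chi(v)^+/\sigma\quad\text{for }v\in\mathcal A_\pi\text{ with }\chi(v)\le\varepsilon.\tag{12}$$

For a mixture of points of $Y$, the same choice of $v'$ gives $\chi(v')\le6\kappa\varsigma+o(1)<\varepsilon$. By (12),

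$$\limsup\mathrm d_Y(m_N)\le(1+84/\sigma)\kappa\varsigma\le\varsigma/10.$$

Now let $\tau,\tau'\to\tau_0$. Eventually $Y_\tau\subset B(u_{\tau_0},4\varepsilon_{\tau_0})$. By property (b) of the box, every $v\in Y_\tau$ is within $o(1)$ of some $v'\in\mathcal A_{\pi_{\tau'}}$, uniformly in $v$. Then $\chi_{\tau'}(v')\le o(1)$, and (12) proves the Hausdorff continuity. ∎

The next lemma combines Michael's iteration for paraconvex sets [13], with mixtures in place of convex combinations as in [6], and Toruńczyk's sequence space argument [16].

*Lemma 3:* Let $T$ be a metric space, and let $Y_\tau\subset L$ be nonempty, closed, $\frac1{10}$-convex and Hausdorff continuous in $\tau\in T$. Let $\Lambda:T\to[0,\infty]$ be continuous, and put

$$Y=\{(\tau,v,z)\in T\times L\times\ell^2:v\in Y_\tau,\ \|z\|\le\Lambda(\tau)\}.$$

Then $Y\times\ell^2$ and $T\times\ell^2$ are homeomorphic over $T$.

For $\Lambda=0$, the set $Y$ is just the graph of $\tau\mapsto Y_\tau$.

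*Proof.* Put $\rho(\tau,w)=\mathrm d_{Y_\tau}(w)$ and let $(u_j)$ be dense in $L$. The open sets

$$\{(\tau,w):\|u_j-w\|_1<2\rho(\tau,w),\ \ \rho(\tau,u_j)<\rho(\tau,w)/100\}$$

cover $\{\rho>0\}$. Take a subordinate locally finite partition of unity $(\theta_j)$, and mix the $u_j$ with the weights $\theta_j(\tau,w)$. Comparing with a mixture of nearby points of $Y_\tau$, we find

$$\lim\|m_N-w\|_1<2\rho,\qquad\limsup\rho(\tau,m_N)\le\frac{\rho}{100}+\frac{4.02\rho}{10}<\frac\rho2 .$$

By Hausdorff continuity and the equicontinuity of mixtures, the bounds $2\rho$ and $\rho/2$ hold on a neighborhood of $(\tau,w)$ for all $N$ above one threshold. A partition of unity therefore gives a continuous $N(\tau,w)$ for which they hold everywhere on $\{\rho>0\}$.

The resulting map $w\mapsto m_{N(\tau,w)}$, extended by the identity on $\{\rho=0\}$, is jointly continuous. Its iterates converge locally uniformly to a retraction onto $Y_\tau$ that moves $w$ by at most $4\rho(\tau,w)$. Combine this with the radial retraction onto $\{\|z\|\le\Lambda(\tau)\}$. We obtain jointly continuous retractions $R_\tau$ of $E=L\times\ell^2$, with the sum norm, onto the slices $Y^\tau$ of $Y$. They satisfy

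$$\|R_\tau(y+s)-y\|\le5\|s\|\quad\forall\,y\in Y^\tau,\ s\in E.\tag{13}$$

Let $\Sigma$ be the Banach space of sequences $(s_i)_{i\ge1}$ in $E$ with $\sum2^i\|s_i\|<\infty$. To $y\in Y^\tau$ and $s\in\Sigma$ associate $e_i=y+s_i$ and

$$t_1=e_1,\qquad t_{i+1}=e_{i+1}-R_\tau(e_i).\tag{14}$$

By (13), $\|t_{i+1}\|\le\|s_{i+1}\|+5\|s_i\|$, so $t\in\Sigma$.

Conversely, any $t\in\Sigma$ determines $(e_i)$ through (14). By (13), $\|R_\tau(e_{i+1})-R_\tau(e_i)\|\le5\|t_{i+1}\|$. Hence $R_\tau(e_i)$ converges to some $y\in Y^\tau$, and

$$\|e_i-y\|\le6\sum_{j\ge i}\|t_j\|\quad(i\ge2).$$

Thus $(e_i-y)\in\Sigma$.

These two constructions are mutually inverse. In both directions the coordinates are continuous, and the estimates above bound the tails of the output by those of the input. So they give a homeomorphism $Y\times\Sigma\to T\times\Sigma$ over $T$, and (T1) concludes the proof. ∎

The following is a parametric form of a construction of Anderson and Schori [1].

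*Lemma 4:* Let $T$ be a metric space and $\mathcal O$ an open cover of $W=T\times\ell^2$. There is a homeomorphism $\Xi:W\times\ell^2\to W$ over $T$ such that each set $\{w\}\cup\Xi(\{w\}\times\ell^2)$ lies in a member of $\mathcal O$.

*Proof.* By (T1), write $w=(\tau,z_1,z_2,\dots)\in T\times(\ell^2)^{\mathbb N}$. Let $A_s$, $s\in[0,1]$, be a path of unitary operators on $\ell^2\times\ell^2$ from the identity to the exchange of factors. For integers $j\ge1$ put

$$\Xi_{j+s}(w,z)=(\tau,z_1,\dots,z_j,A_s(z,z_{j+1}),z_{j+2},\dots).$$

These are homeomorphisms, and they and their inverses are jointly continuous in $j+s$ and the argument.

Let $O_j$ be the union of all open sets that are determined by $(\tau,z_1,\dots,z_j)$ and lie in a member of $\mathcal O$. The $O_j$ increase to $W$. Choose continuous functions $0\le b_1\le b_2\le\dots$, with $b_j$ depending only on $(\tau,z_1,\dots,z_j)$ and positive exactly on $O_j$. The equation

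$$\int_1^{t}b_{\lfloor s\rfloor}(w)\,ds=1$$

has a unique solution $t(w)$. It is continuous, and $w\in O_{\lfloor t(w)\rfloor}$. Moreover $t(w')=t(w)$ whenever $w'$ has the same $\tau$ and the same first $\lfloor t(w)\rfloor$ coordinates as $w$. Therefore $\Xi(w,z)=\Xi_{t(w)}(w,z)$ has the continuous inverse $w'\mapsto\Xi_{t(w')}^{-1}(w')$ and the required property. ∎

Fix $X$ as in Theorem 4 and let $M=X\times\ell^2$. Call a closed set $C\subset X$ *shrinkable* if, for all open covers $\mathcal O$ of $X$ and $\mathcal O'$ of $M$, there is a homeomorphism $\Psi=(\Psi_1,\Psi_2):X\times\ell^2\to M\times\ell^2$ over $P$ such that:

**(S1)** $y$ and the $X$-component of $\Psi_1(y,z)$ always lie in a common member of $\mathcal O$;

**(S2)** each point of $C$ has a neighborhood $O$ such that $\Psi_1(O\times\ell^2)$ lies in a member of $\mathcal O'$.

*Lemma 5:* Let $W\subset X$ be open and homeomorphic over $P$ to $P_0\times S\times\ell^2$, where $S$ is a metric space. Then every closed subset $C$ of $X$ contained in $W$ is shrinkable.

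*Proof.* Take a continuous $\vartheta:X\to[0,1]$ equal to 1 on $C$ and to 0 outside $W$. By Lemma 4, choose $\Xi:W\times\ell^2\to W$ over $P$ so that each set $\{w\}\cup\Xi(\{w\}\times\ell^2)$ lies in a member of $\mathcal O$ and $\vartheta$ oscillates by less than $1/8$ on it.

Let $A$ be a unitary operator on $(\ell^2)^3$ mapping the first factor onto the first two, and the last two onto the third. Choose a unitary path $A_s$ equal to the identity for $s\le1/4$ and to $A$ for $s\ge3/4$. On $W\times(\ell^2)^2$ define

$$\Psi(\Xi(w,z_0),z_1,z_2)=\big((\Xi(w,z_0'),z_1'),z_2'\big),\qquad z'=A_{\vartheta(w)}z.$$

This map is the identity over $\{\vartheta<1/8\}$, so it extends by the identity to a homeomorphism of $X\times(\ell^2)^2$ onto $M\times\ell^2$. It satisfies (S1). Near $C$, the component $\Psi_1$ is a continuous function of $\Xi(w,z_0)$ alone, which gives (S2). It remains to identify $(\ell^2)^2$ with $\ell^2$. ∎

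For a family $\mathcal G$ of open subsets of a metric space, we call

$$\rho(y)=\tfrac12\sup_{O\in\mathcal G}\min\{1,\mathrm d_{O^c}(y)\}$$

its *gauge*. It is 1-Lipschitz. For $y\in\bigcup\mathcal G$ it is positive, and the ball of radius $\rho(y)$ about $y$ lies in a member of $\mathcal G$.

*Lemma 6:* For each $i\le r$, the set of points of $X$ where the $i$-th inequality is active is a countable union of shrinkable sets.

*Proof.* Let $G_i(\pi,u)$ be the $i$-th component of $F_\pi(u)$. By (H3), we may rescale $g_i$ so that $G_i$ is 1-Lipschitz in $u$.

Apply Lemma 1(b) with $g_i$ replaced by $g_i+b$, where $b$ is an extra parameter. Each point of $X$ then has an open neighborhood $W\subset X$, and constants $c\ge1$ and $\bar b>0$, with the following property. For $(\pi,u)\in W$ and $0<b\le\bar b$, there is $v_0\in\mathcal A_\pi$ with

$$G_i(\pi,v_0)\le-b,\qquad\|v_0-u\|_1\le cb.\tag{15}$$

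By separability it suffices to show that a nonempty closed set $C\subset W\cap\{G_i=0\}$ is shrinkable. Put $\sigma=1/(8c)$ and $\kappa=\sigma/1000$, and let $\mathcal O,\mathcal O'$ be given.

Every point of $X$ has an open neighborhood $O$ in $P\times\mathcal U$ such that:

- $O$ lies in a $\kappa$-box;
- $O\cap\mathcal A$ lies in a member of $\mathcal O$, and hence in $X$;
- $O\cap\mathcal A$ either misses $C$ or lies in $W$;
- the product of $O\cap\mathcal A$ with some ball about $0\in\ell^2$ lies in a member of $\mathcal O'$.

Let $\varepsilon(\cdot)$ be a small multiple of the gauge of this family. We may assume that $\varepsilon\le\bar b$, that $\varepsilon$ is $\kappa$-Lipschitz, and that for $y\in X$ the ball of radius $10^4\varepsilon(y)$ about $y$ lies in one such $O$.

Put $\phi=-G_i+\kappa\,\mathrm d_C$. This function is nonnegative on $\mathcal A$ and vanishes on $C$. Let $Y$ consist of all $(\pi,u,v,z)$ with $(\pi,u),(\pi,v)\in X$, $z\in\ell^2$ and

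$$\|u-v\|_1\le\varepsilon(\pi,v),\qquad\sigma\varepsilon(\pi,v)\frac{\|z\|}{1+\|z\|}\le\phi(\pi,v).\tag{16}$$

First view $Y$ over the variable $(\pi,v)\in X$. Its slice is the product of $\{u\in\mathcal A_\pi:\|u-v\|_1\le\varepsilon(\pi,v)\}$ and a ball $\{\|z\|\le\Lambda(\pi,v)\}$. Here $\Lambda:X\to[0,\infty]$ is continuous and vanishes on $C$. Lemma 2, with $v_0=v$, and Lemma 3 show that $Y\times\ell^2$ is homeomorphic to $X\times\ell^2$ over this copy of $X$.

Next view $Y$ over $(\pi,u,z)\in M$. Its slice is $\{v\in\mathcal A_\pi:\chi(v)\le0\}$, where $\chi$ is the maximum of the two differences between the left and right sides of (16). With $\varepsilon=\varepsilon(\pi,u)$, conditions (i) and (ii) of Lemma 2 hold, since $\chi$ is $(1+2\kappa)$-Lipschitz and $3\kappa$-convex on $B(u,4\varepsilon)$. To verify (iii), distinguish two cases.

- If $\mathrm d_C(\pi,u)\ge4000\varepsilon$, then $\phi(\pi,u)\ge4\sigma\varepsilon$, and we take $v_0=u$.
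- Otherwise $(\pi,u)\in W$. Then (15) with $b=4\sigma\varepsilon$ gives $v_0$ with $\|v_0-u\|_1\le\varepsilon/2$ and $\phi(\pi,v_0)\ge4\sigma\varepsilon$.

In both cases $\chi(v_0)\le-\sigma\varepsilon$. Hence $Y\times\ell^2$ is homeomorphic to $M\times\ell^2$ over $M$.

Composing the two homeomorphisms, we get $\Psi:X\times\ell^2\to M\times\ell^2$ such that every value $(\pi,u,z)$ of $\Psi_1((\pi,v),\cdot)$ satisfies (16). The first inequality in (16) gives (S1). Together with the continuity of $\Lambda$, its vanishing on $C$ and the last property of the sets $O$, it also gives (S2). ∎

*Proof of Theorem 4.* *Step 1: $X$ is a countable union of shrinkable sets.*

Take countably many nonnegative $\omega\in C_c^\infty(\mathbb R^{1+m})$ such that the sets $\{\omega>0\}$ form a base of the topology. Keep those for which $\nu[\omega]>0$ for some $\nu\in\mathcal V$.

For one such $\omega$, add the states $\dot x_{n+1}=1$ and $\dot x_{n+2}=\omega(x_{n+1},u)$, starting at $0$. Add also the redundant constraint $-x_{n+2}(1)\le0$. This preserves (H1)–(H3) and the set $\mathcal A$. It also preserves regularity. Indeed, if $\alpha\ge0$ is the new multiplier, then (8) gives

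$$\langle\lambda,(\nu-\mu_u)[a_{\pi,u}]\rangle\ge\alpha\,\nu[\omega]\ge0\quad\forall\,\nu,$$

so that $\lambda=0$ and then $\alpha=0$. By Lemma 6, the set $\{(\pi,u)\in X:\mu_u[\omega]=0\}$ is a countable union of shrinkable sets.

There remain the points $(\bar\pi,\bar u)\in X$ at which no inequality is active and $\mu_{\bar u}$ has support $[0,1]\times U$. By Lemma 5 and separability, it suffices to give each of them a product neighborhood.Let $\hat a$ and $\hat F_\pi$ consist of the last $k$ components of $a_{\bar\pi,\bar u}$ and $F_\pi$. The vectors

$$\int_0^1\dot\zeta(t)\,\hat a(t,\bar u(t))\,dt,\qquad\zeta\in C_c^\infty(0,1),\tag{17}$$

span $\mathbb R^k$. Otherwise $\langle\beta,\hat a(t,\bar u(t))\rangle$ would be constant a.e. for some $\beta\ne0$. By continuity, $\langle\beta,\hat a\rangle$ would then be constant on $[0,1]\times U$, and $\bar u$ would be abnormal.

Choose $\zeta_1,\dots,\zeta_k$ giving a basis, all supported in some $(0,t_0)$ with $t_0<1$. For small $s\in\mathbb R^k$ put $\tau_s=\mathrm{id}+\sum s_i\zeta_i$. In the original time variable, the trajectory of $u\circ\tau_s^{-1}$ solves $\dot x=\dot\tau_sf(x,u,\pi)$. Thus $\hat F_\pi(u\circ\tau_s^{-1})$ has a derivative in $s$ that is continuous in $(s,\pi,u)$. At $(0,\bar\pi,\bar u)$ its columns are the chosen vectors (17). The same holds for $\hat F_\pi(u\circ\tau_s)$, with the opposite sign.

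Split controls at $t_0$, writing $u=(u',u'')$, and consider the system

$$u'=v'\circ\tau_s^{-1},\qquad\hat F_\pi(u',u'')=0,\qquad\hat F_{\bar\pi}(v',\bar u'')=0.$$

Apply the implicit function theorem in $s$, with metric parameters, to the last equation. It shows that the solution set is locally parametrized by $(\pi,u)\in\mathcal A$. Applied to the second equation, it shows that the same set is locally parametrized by $(\pi,v',u'')$, where $v'$ satisfies the last equation and $\pi,u''$ are free. By (T2), $u''$ ranges over a copy of $\ell^2$. This gives the product neighborhood.

*Step 2: passage to the limit.*

Let $C_1,C_2,\dots$ be shrinkable sets such that each point of $X$ belongs to infinitely many of them. Equip $X$ and $M$ with complete metrics $d$. Choose a 1-Lipschitz $\rho_0:X\to(0,1]$ such that $d(y,y')\le\rho_0(y)$ forces the controls of $y$ and $y'$ to differ by at most $\eta(y)$.

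Starting with $\Theta_0=\mathrm{id}$, we construct homeomorphisms $\Theta_j$ of $M$ over $P$ and 1-Lipschitz functions $0<\rho_j\le\rho_{j-1}/4$. The surjections $q_j=\mathrm{pr}_X\circ\Theta_j^{-1}$ will satisfy

$$d(q_j(w),q_{j-1}(w))\le\rho_{j-1}(q_{j-1}(w))/10\quad\forall\,w\in M,\tag{18}$$

$$\operatorname{diam}\{w:d(q_j(w),y)<\rho_j(y)\}\le1/j\quad\forall\,y\in C_j.\tag{19}$$

At step $j$, let $\mathcal O$ consist of the balls with center $y\in X$ and radius $\rho_{j-1}(y)/30$. Let $\mathcal O'$ consist of the open sets whose image under $\Theta_{j-1}$ has diameter less than $1/(3j)$. Take $\Psi$ for $C_j$ and these covers, take $\Xi:M\times\ell^2\to M$ over $X$ from Lemma 4 for $\mathcal O'$, and set $\Theta_j=\Theta_{j-1}\circ\Xi\circ\Psi$.

Then (S1) gives (18). By (S2), each point of $C_j$ has an open neighborhood whose preimage under $q_j$ has diameter at most $1/j$. So (19) holds if $\rho_j$ is below the gauge of the cover formed by these neighborhoods and $X\setminus C_j$.

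By (18), the numbers $\rho_j(q_j(w))$ at least halve at each step. Hence $q_j$ converges uniformly to a continuous map $q$ over $P$, with dense image, and

$$d(q(w),q_j(w))\le\rho_j(q_j(w))/5.\tag{20}$$

If $d(q(w),y)\le\rho_j(y)/2$, then (20) and the Lipschitz bound on $\rho_j$ give $d(q_j(w),y)\le\frac78\rho_j(y)$. By (19), the preimages under $q$ of closed balls shrinking to any $y\in X$ have diameters tending to zero. They are closed and nonempty, and $M$ is complete. Thus $q$ is bijective with continuous inverse. The required estimate is (20) for $j=0$. ∎

## V. PROOFS OF THE MAIN RESULTS

*Proof of the direct part of Theorem 1.* Put $\sigma=1/2$ and $\kappa=\sigma/1000$. Choose a $\kappa$-box $P_0\times B(\bar u,4R)$ with constant $c_0$. Shrink $P_0$ so that $\varepsilon(\pi):=3c_0\Delta(\pi)<R/4$ on it. Let $P_+=\{\pi\in P_0:\Delta(\pi)>0\}$, and define

$$X_1=P_+\times\big(\mathcal A_{\bar\pi}\cap B(\bar u,3R)\big),\qquad X_2=\mathcal A\cap\big(P_+\times B(\bar u,3R)\big),$$

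$$Y=\{(\pi,u_1,u_2):\pi\in P_+,\ u_1\in\mathcal A_{\bar\pi},\ u_2\in\mathcal A_\pi,\ \|u_1-u_2\|_1\le\varepsilon(\pi)\}.$$

Let $Y_i$ be the open subset of $Y$ where $(\pi,u_i)\in X_i$.

By Lemma 1(b), for $(\pi,u_i)\in X_i$ the distance from $u_i$ to the other admissible set is at most $\varepsilon(\pi)/3$. Thus Lemma 2 applies to $\chi=\|\cdot-u_i\|_1-\varepsilon(\pi)$, and Lemma 3 identifies $Y_i\times\ell^2$ with $X_i\times\ell^2$ over $X_i$. (For the sets $\mathcal A_{\bar\pi}$, we apply Section IV to the constant family.) By Theorem 4, we obtain homeomorphisms

$$\Theta_i:Y_i\times\ell^2\to X_i$$

over $P$, whose output control is within $\varepsilon(\pi)$ of $u_i$.

The map $\Theta_2\circ\Theta_1^{-1}$ is a homeomorphism between the open sets $\Theta_i((Y_1\cap Y_2)\times\ell^2)$, and it moves controls by at most $3\varepsilon(\pi)$. Since $2\varepsilon(\pi)<R$, each of these sets contains all pairs of $X_i$ with control in $B(\bar u,2R)$.

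Where $\Delta(\pi)=0$ we have $\mathcal A_\pi=\mathcal A_{\bar\pi}$, and we extend the map by the identity on $\mathcal A_{\bar\pi}\cap B(\bar u,2R)$. The displacement bound makes the extension and its inverse continuous. For any open $S\subset\mathcal A_{\bar\pi}\cap B(\bar u,R)$, the image of $P_0\times S$ lies in $\mathcal A\cap(P_0\times B(\bar u,2R))$. The inverse is defined on all of the latter set, so the image is open. Estimate (11) holds with $c=9c_0$.

It remains to choose $S$. For small $\varepsilon>0$, let $Z=\{u\in\mathcal A_{\bar\pi}:\|u-\bar u\|_1\le\varepsilon\}$ and $Z_0=\mathcal A_{\bar\pi}\cap B(\bar u,\varepsilon)$. Lemmas 2 and 3 show that $Z\times\ell^2$ is homeomorphic to $\ell^2$. By Theorem 4 with $P=\{\bar\pi\}$, the set $Z_0$ is homeomorphic to $Z_0\times\ell^2$, hence to an open subset of $\ell^2$. Take for $S$ a small ball in this chart. ∎

*Proof of the direct part of Theorem 2.* The relaxed controls admissible at $\bar\pi$ form a compact set. Cover it by finitely many neighborhoods from Lemma 1, with $\kappa$ as above. Since $\mathcal V$ is compact, the controls admissible at $\pi$ approach this set uniformly as $\pi\to\bar\pi$.

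A Lebesgue number of the cover therefore gives $P_0$, $R$ and $c_0$ such that $P_0\times B(u,R)$ is a $\kappa$-box with constant $c_0$ whenever $u\in\mathcal A_\pi$ and $\pi\in P_0$. The preceding construction now applies with $X_1=P_+\times\mathcal A_{\bar\pi}$ and $X_2=\{(\pi,u)\in\mathcal A:\pi\in P_+\}$. In this case $Y_1=Y_2=Y$, so the homeomorphism is global. ∎

*Proof of the converse statements.* Write $F=F_0$, and suppose that $\bar\mu$ satisfies (8) with $|\lambda|=1$. For Theorem 1, $\bar\mu=\mu_{\bar u}$, and we put $u_j=\bar u$. For Theorem 2, take ordinary controls $w_j\to\bar\mu$. Then $w_j\in\mathcal A_{b_j}$ with $b_j=F(w_j)-F(\bar\mu)\to0$, and we put $u_j=\Phi_{b_j}^{-1}(w_j)$. In both cases $u_j\in\mathcal A_0$ and $u_j\to\bar\mu$.

For small $s>0$ let $v_j=\Phi_{-s\lambda}(u_j)$. Then

$$\|v_j-u_j\|_1\le cs,\qquad\langle\lambda,F(v_j)\rangle\le-s,\qquad\langle\lambda,F(u_j)\rangle\to0.$$

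On the other hand, use (7), then (9) with $\eta=1/(2c)$, and then (8). For $s$ small and $j$ large,

$$\langle\lambda,F(v_j)-F(u_j)\rangle\ge\langle\lambda,(\mu_{v_j}-\mu_{u_j})[a_{0,\bar\mu}]\rangle-\frac s2\ge\langle\lambda,(\bar\mu-\mu_{u_j})[a_{0,\bar\mu}]\rangle-\frac s2 .$$

Letting $j\to\infty$ gives $-s\ge-s/2$, a contradiction. ∎

*Proof of Proposition 1.* Let $\bar u$ be the minimizer and $W$ the set of admissible controls of cost less than $b_1$. All its points are regular, so $W$ is an $\ell^2$-manifold by Theorem 1.

By Theorem 2, the level sets of the cost form a locally trivial bundle over $(b_0,b_1)$, and a bundle over an interval is trivial. Thus $W\setminus\{\bar u\}$ is identified with $(b_0,b_1)\times S$, where the first coordinate is the cost and $S$ is an $\ell^2$-manifold.

By uniqueness, every minimizing sequence converges to $\mu_{\bar u}$ in $\mathcal V$. Integrating $|v-\bar u(t)|$ shows that it converges in $L^1$. Hence the sublevel sets form a base of neighborhoods of $\bar u$ in $W$.

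Scaling $b-b_0$ to zero therefore contracts $W$. By (T3), $W\setminus\{\bar u\}$ and $S$ are contractible, and there is a homeomorphism $e$ of $S$ onto the unit sphere of $\ell^2$. The required map sends $(b,\xi)$ to $\sqrt{b-b_0}\,e(\xi)$ and $\bar u$ to $0$. ∎

*Proof of Theorem 3.* For integers $0\le j\le J$, let $\mathcal U^j$, $\mathcal V^j$ and $\mathcal A^j$ be obtained by restricting the control values to $U_0$ on $[0,j/J]$.

We first check that Section IV applies to these spaces. Since $co\,a_{\pi,\mu}(t,U_0)=co\,a_{\pi,\mu}(t,U)$, the set $Q_{\pi,\mu}$ does not change if $\nu$ is restricted to $\mathcal V^J$. So regularity keeps its meaning, and in the proof of Lemma 1 we may take $\nu\in\mathcal V^J$. That lemma thus holds for $\mathcal A^j$ with constants and neighborhoods independent of $j$ and $J$.

The remaining arguments need only one change: in (17), we require $\zeta$ to vanish near $j/J$. An annihilating $\beta\ne0$ then makes $\langle\beta,\hat a\rangle$ constant on the allowed pairs $(t,v)$ on each side of $j/J$, which still contradicts regularity.

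Let $c_1\ge1$ be a Lipschitz constant of $u\mapsto x_{\pi,u}$ for the supremum norm. Choose $0<\sigma\le1/4$ with $8\sigma c_1\operatorname{diam}U\le\eta$, and put $\kappa=\sigma/1000$. By compactness of the set of admissible pairs in $P\times\mathcal V$, there is $R>0$, independent of $j$ and $J$, such that $\{\pi\}\times B(u,R)$ lies in a $\kappa$-box for each $(\pi,u)\in\mathcal A$. By the trajectory version of (10), we may also assume that $v\mapsto\|x_{\pi,v}-x_{\pi,u}\|_\infty$ is $\kappa$-convex on this ball.

Fix $J$ so large that $\varepsilon:=2\operatorname{diam}U/J<R/10$. Put

$$\chi(\pi,u,v)=\max\big\{\|u-v\|_1-\varepsilon,\ \ c_1^{-1}\|x_{\pi,u}-x_{\pi,v}\|_\infty-2\sigma\varepsilon\big\},$$

and, for $j<J$,

$$Y=\{(\pi,u,v):u\in\mathcal A^j_\pi,\ v\in\mathcal A^{j+1}_\pi,\ \chi(\pi,u,v)\le0\}.$$

Conditions (i) and (ii) of Lemma 2 hold for the slices of $Y$ over both $\mathcal A^j$ and $\mathcal A^{j+1}$. (The centers $u_\tau$ in that lemma need not belong to the restricted control space.) We verify (iii).

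Given $v\in\mathcal A_\pi^{j+1}$, take $u=v$. Given $u\in\mathcal A_\pi^j$, use the relaxation theorem [19] to replace it on $[j/J,(j+1)/J]$ by a $U_0$-valued control, with an arbitrarily small change of the trajectory. This moves $u$ by at most $\varepsilon/2$. An arbitrarily small correction from Lemma 1(b) then gives $v\in\mathcal A_\pi^{j+1}$ with $\chi\le-\sigma\varepsilon$.

Lemma 3 now identifies $Y\times\ell^2$ with both $\mathcal A^j\times\ell^2$ and $\mathcal A^{j+1}\times\ell^2$. Apply Theorem 4 on both sides with tolerance $\sigma\varepsilon$. The result is a homeomorphism $\mathcal A^j\to\mathcal A^{j+1}$ over $P$ that changes trajectories by at most $4\sigma c_1\varepsilon$. The composition of these $J$ maps changes them by at most $8\sigma c_1\operatorname{diam}U\le\eta$. ∎

## VI. CONCLUSIONS

Under (H1)–(H3), the qualification (6) of [9] is exactly the condition under which the end-point map is locally a projection, in a topological chart satisfying the linear estimate (5). No structure of $U$ and no regularity of the reference control beyond measurability are needed. In the absence of abnormal relaxed controls, the entire admissible set is topologically stable and the relaxation theorem can be made bijective.

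Two questions remain open. Can the charts of Theorem 1 be chosen bi-Lipschitz? And at which abnormal controls does a product chart still exist, with (11) replaced by a Hölder estimate?
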